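# Joint Mean–Covariance Estimation via Global–Local Priors: Sharp Kullback–Leibler Risk and the Optimal Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Datta, Craig and Bhadra (2019) bounded the Kullback–Leibler risk of multivariate regression with horseshoe priors on the $p\times q$ coefficient matrix and the $q\times q$ precision matrix. Their bound grows at least linearly in $pq+q^2$, however sparse the truth. We replace it by upper and lower bounds for a broad class of global–local priors, allowing $p\gg n$. When the dimensions grow polynomially, the bounds agree up to a constant per nonzero parameter. We find the minimax risk to the same accuracy and characterize the priors in the class that attain it to first order. The horseshoe is not one of them: its excess is $\frac12\log(n/\log n)$ per signal. No prior in the class can bring the excess below $\log\log n$ per signal, and reaching this value forces the local scale to have the tail $\exp\{-\Theta(\sqrt{\log\lambda})\}$. We give an explicit prior, free of tuning parameters, that reaches it.

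## 1 Introduction

In expression quantitative trait loci studies, many correlated gene expressions are regressed on a larger number of genetic markers. Few markers affect any one gene, and few pairs of genes remain conditionally dependent. The HS-GHS prior of Li, Datta, Craig and Bhadra (2019) exploits both kinds of sparsity. It combines the horseshoe (Carvalho et al., 2010) for the coefficients with the graphical horseshoe (Li, Craig and Bhadra, 2019) for the precision matrix.

The theoretical support for HS-GHS is Theorem 4.1 of the first of these papers, an upper bound on the Kullback–Leibler divergence between the true density and the Bayes marginal. The bound charges a logarithm for every parameter and returns an iterated logarithm for each zero. Divided by $n$, it diverges once $pq\ge n$. It also cannot rank priors, since it comes with no lower bound. What, then, is the actual risk, and which prior minimizes it?

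This article answers both questions. We show that each signal contributes three terms: the cost of its location, the cost of its value, and an explicit penalty determined by the tail of the local scale. The zeros contribute nothing further, up to the remainder. The penalty is large for polynomial tails, such as that of the horseshoe, and also for logarithmic tails. The optimum lies between the two.

Section 2 sets up the problem and reviews earlier results. Section 3 defines the priors, and Section 4 states the risk bounds and their consequences. Section 5 discusses what remains open. Proofs are in the appendices.

## 2 Problem Formulation and Related Works on Kullback–Leibler Risk

Let $Y=XB+E$, where $X$ is a fixed $n\times p$ matrix, the rows of $E$ are independent $\mathrm N_q(0,\Omega^{-1})$, and $q\ge2$. Put $K=X'X/n$ and $\Sigma=\Omega^{-1}$. We regard $\theta=(B,\Omega)$ as a vector. Its first block consists of the $N_1=pq$ entries of $B$, and its second block of the $N_2=q(q-1)/2$ entries above the diagonal of $\Omega$. The $q$ diagonal entries complete the vector.

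Write $p_\theta$ and $P_\theta$ for the density and law of $Y$. For a true value $\theta_0$ and a prior $\nu$, let $p^n=p_{\theta_0}$ and $m^n=\int p_\theta\,\nu(d\theta)$. The risk is
$$D(p^n\|m^n)=\mathrm E_0\log\{p^n(Y)/m^n(Y)\}.$$
It equals the sum of the risks of the $n$ successive Bayes predictive densities.

For regular models of fixed dimension, Clarke and Barron (1990) gave an exact expansion of this risk. Work on shrinkage priors has mostly used the prior mass inequality of Barron (1988), together with a pole at zero. Examples are Carvalho et al. (2010), Bhadra et al. (2017) and Womack and Yang (2019). The last of these, like Hamura et al. (2020), uses local scales with logarithmic tails. Polson et al. (2026) argue from the Clarke–Barron formula for a logarithmic cost per signal under the horseshoe.

A second line of work obtains sparse rates with unspecified constants. Chakraborty et al. (2020) bound the horseshoe mass near a sparse vector, and Sagar et al. (2024) prove posterior contraction for the graphical horseshoe. Ning et al. (2020), Shen and Deshpande (2022) and Ghosh and Deshpande (2026) prove contraction in joint models. Prior mass estimates of this kind give upper bounds on $D(p^n\|m^n)$ of the order of the number of nonzero parameters times a logarithm.

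Exact constants are known for a different criterion, the prediction of one future vector in the normal means model (Mukherjee and Johnstone, 2015). Zhai and Ročková (2026) show that the horseshoe is exactly minimax there when its global scale is calibrated to the sparsity. Han (2026) makes higher order risk comparisons among calibrated global–local priors. We know of no earlier matching bounds for the cumulative risk of a hierarchical global–local prior with $p>n$ and unknown precision.

## 3 Proposed Class of Priors

Let $g$ be a density on $\mathbb R$. For a coordinate $j$ in block $b\in\{1,2\}$, take
$$\theta_j\mid\lambda_j,\tau_b\sim \mathrm N(0,\lambda_j^2\tau_b^2),\qquad \log\lambda_j\sim g,\qquad \log\tau_b\sim g,$$
with all scales independent. The $\omega_{kk}$ are independent, with a fixed continuous positive density on $(0,\infty)$. The prior $\nu$ is this joint law conditioned on $\Omega$ being positive definite.

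Put $\bar G(x)=\int_x^\infty g$. For $x,u\ge0$ define
$$h(x)=\frac{g(x)}{\bar G(x)},\qquad H(x)=\int_0^xh,\qquad \rho(x)=-\frac{g'(x)}{g(x)},\qquad x_u=H^{-1}(u).$$
We impose the following condition throughout.

**(G)** The density $g$ is even, positive, and continuously differentiable on $[0,\infty)$. Moreover $\limsup_{x\to\infty}\rho(x)<2$, and $0\le\rho(y)\le C_gh(x)$ whenever $y\ge x\ge0$.

Thus $\bar G(x_u)=e^{-u}/2$. Three examples are of particular interest.

1. *Horseshoe.* Half-Cauchy scales correspond to $g(x)=1/(\pi\cosh x)$. Here $\rho=\tanh$ and $h\to1$.
2. *Log-Pareto.* For $\alpha>0$, let $H(x)=\alpha\log(1+x)$. Here $h$ decreases to zero and $\rho=(1+1/\alpha)h$.
3. *Root-log.* Let $H(x)=\sqrt{1+x}-1$, that is,
$$g(x)=\frac{\exp\{1-\sqrt{1+|x|}\}}{4\sqrt{1+|x|}}.\tag{1}$$
Here $h$ decreases to zero and $h\le\rho\le2h$.

The third is the prior we propose. A draw from (1) is $\pm\{(1+W)^2-1\}$, with a fair sign and $W$ standard exponential.

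The original HS-GHS prior is flat on the diagonal of $\Omega$. The upper bounds of Theorem 4.1 below hold for that choice too, with the flat density set to one and the truncation left unnormalized. A lower bound is impossible for it, for the following reason.

**Proposition 3.1.** *If the diagonal prior is flat and $X$ has rank $n$, then $m^n(Y)=\infty$ for every $Y$. In particular, the posterior is improper.*

The proof is in Appendix E. From now on the diagonal prior is proper.

## 4 Kullback–Leibler Risk Bounds

Let $S_b$ be a set of $s_b$ coordinates of block $b$ containing all those at which $\theta_0$ is nonzero. Define
$$d=s_1+s_2+q,\qquad \Lambda=\log(npq),\qquad r=d+\Lambda,$$
$$u_b=\log\frac{N_b}{s_b\vee1},\qquad t_j=\log(1\vee\sqrt n\,|\theta_{0j}|).$$
The prior enters the risk only through the penalty
$$\Phi(u,t)=\log\frac{\bar G(x_u)}{g(x_u+t_+)},\qquad t_+=t\vee 0.$$
For $a_1,a_2\ge1$, set
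$$R(a_1,a_2)=\frac q2\log n+\sum_{b=1}^2\sum_{j\in S_b}\Big\{u_b+t_j+\Phi\big(u_b,\,t_j-\tfrac12\log a_b\big)\Big\}.$$

Fix $A\ge2$ and consider three conditions.

**(A1)** $K_{ii}\le A$ for all $i$, the eigenvalues of $\Omega_0$ lie in $[1/A,A]$, and $s_2+q\le n$.

**(A2)** $d\Lambda^4\le n$, and $s_b\Lambda^2\le N_b$ for $b=1,2$. Every principal submatrix of $K$ of order at most $k_*=\lceil d\Lambda^3\rceil$ has its eigenvalues in $[1/A,A]$.

**(A3)** $(\Lambda^3/n)^{1/2}\le|\theta_{0j}|\le n^A$ for $j\in S_1\cup S_2$.

The design condition in (A2) is a sparse eigenvalue condition. For suitable $A$, it holds with probability tending to one for Gaussian designs with a well-conditioned covariance, provided $d\Lambda^4=o(n)$.

**Theorem 4.1.** *There are constants $C$ and $n_0$, depending only on $A$, $g$ and the diagonal density, with the following properties.*

*(1) Under (A1), for every $Y\in\mathbb R^{n\times q}$,*
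$$\log\{p^n(Y)/m^n(Y)\}\le R(1,1)+Cr.$$

*(2) Under (A1) and (A2), for $n\ge n_0$,*
$$D(p^n\|m^n)\le R(1+u_1,1+u_2)+Cr.$$

*(3) Under (A1)–(A3), for $n\ge n_0$,*
$$D(p^n\|m^n)\ge R(\Lambda,\Lambda)-Cr.$$

The proof is in Appendices B and C. For polynomially bounded coefficients, Part (1) gives $D(p^n\|m^n)=O(d\Lambda)$. The average risk therefore vanishes whenever $d\log(npq)=o(n)$, whatever the correlations among the predictors. Since Part (1) holds for each $Y$, it also covers misspecification: any density $f$ satisfies $D(f\|m^n)\le D(f\|p_{\theta_0})+R(1,1)+Cr$. Condition (A1) takes the place of the conditions on sums of matrix entries used by Li, Datta, Craig and Bhadra (2019); neither set implies the other.

The function $\Phi$ is uniformly Lipschitz in $t$. Hence the bounds in Parts (2) and (3) differ by at most $Cr+C\sum_bs_b\log\{\Lambda/(1+u_b)\}$.

Call a sequence of problems satisfying (A2) *polynomial* if $n\to\infty$ and $\liminf\min(u_1,u_2)/\Lambda>0$. This covers the case where $p$, $q$ and the ratios $N_b/s_b$ are positive powers of $n$. Along such a sequence $u_b\asymp\Lambda\asymp\log n$ and $r\asymp d$, so under (A1)–(A3)
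$$D(p^n\|m^n)=R(\log n,\log n)+O(d).$$
For the horseshoe, $\Phi(u,t)=t_++O(1)$. The risk of HS-GHS is therefore
$$D(p^n\|m^n)=\frac q2\log n+\sum_{b=1}^2\sum_{j\in S_b}\log\frac{nN_b\theta_{0j}^2}{s_b}-\frac{s_1+s_2}2\log\log n+O(d).\tag{2}$$

We next compare these risks with the best possible. Let $\Theta$ be the set of parameters with at most $s_b$ nonzero coordinates in block $b$, all entries of $B$ in $[-A,A]$, and all eigenvalues of $\Omega$ in $[1/A,A]$. Put
$$V=\frac d2\log n+s_1u_1+s_2u_2,\qquad D_g=\sup_{\theta_0\in\Theta}D(p^n\|m^n).$$
The quantity $V$ has the familiar form of a two-part code length.

**Theorem 4.2.** *Consider sequences of problems with $n\to\infty$ that satisfy (A2) and $s_2\le q$.*

*(1) The minimax risk over all densities $m$ is $\inf_m\sup_{\theta\in\Theta}D(p_\theta\|m)=V+O(r)$.*

*(2) $D_g/V\to1$ along every sequence with $\Lambda=o(V)$ if and only if*
$$h(x)\to0\quad\text{and}\quad\frac{\log h(x)}{H(x)}\to0\qquad(x\to\infty).$$

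*(3) Every $g$ satisfies $D_g\ge V+(s_1+s_2)\log\log n-O(r)$.*

*(4) $D_g=V+(s_1+s_2)\log\log n+O(d)$ along every polynomial sequence if and only if $h(x)H(x)\asymp1$ as $x\to\infty$. In that case the local scale distribution satisfies $-\log \mathrm P(\lambda>y)\asymp\sqrt{\log y}$.*

*The root-log prior (1) satisfies the conditions of Parts (2) and (4).*

The proof is in Appendix D. Formula (D.1) there gives the following values along polynomial sequences.

| Prior | $D_g-V$, up to $O(d)$ |
|---|---|
| Horseshoe | $\frac12(s_1+s_2)(\log n-\log\log n)$ |
| Log-Pareto | $(s_1u_1+s_2u_2)/\alpha$ |
| Root-log | $(s_1+s_2)\log\log n$ |

When $s_1+s_2\gtrsim q$, all three entries dominate the remainder, and the first two are of the same order as $V$.

The trade-off has a simple reading. The global scale must keep all but about $s_b$ coordinates below the detection limit. The remaining prior mass must then reach signals about $\frac12\log n$ away on the logarithmic scale. A polynomial tail leaves most of this mass just above the detection limit, while a logarithmic tail spreads it far beyond the signals. The tail (1) spreads it over a logarithmic range of order $u_b$, which is the order required.

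Finally, the comparison with bounded prior densities in Li, Datta, Craig and Bhadra (2019) can be turned into a separation of the risks themselves.

**Proposition 4.3.** *Suppose that under the prior the entries of $B$ are independent of each other and of $\Omega$, with densities bounded by $A$. If $\Omega_0$ and some $k\times k$ principal submatrix of $K$ have all eigenvalues at least $1/A$, then*
$$D(p^n\|m^n)\ge\frac{kq}2\log\frac n{2\pi eA^4}.$$

The proof is in Appendix E. For a standard Gaussian design with $p\ge n$ and $A$ large, one can take $k=\lfloor n/2\rfloor$. The average risk of such a prior then diverges, even in problems where it tends to zero for every prior of Section 3.

## 5 Conclusions

Along polynomial sequences, we have determined the cumulative Kullback–Leibler risk of global–local priors in the joint model up to a constant per nonzero parameter. HS-GHS attains the minimax order, but in general not the minimax constant. The root-log prior attains the constant without knowing the sparsity, and its second-order term cannot be improved within the class (G).

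The lower bound requires detectable signals and a margin $\Lambda^4$ between $d$ and $n$, which we do not expect to be optimal. The term of order $d$ is not identified. The root-log prior remains conditionally Gaussian, but its scales require nonconjugate one-dimensional updates, and we have not studied its finite-sample performance.

## Appendix A: Properties of the Prior

Constants $c,C>0$ depend only on $A$, $g$ and the diagonal density, and may change from line to line. The norm $\|\cdot\|$ is Euclidean in the coordinates of $\theta$. Let $S$ be the union of $S_1$, $S_2$ and the diagonal, so that $|S|=d$. Coordinates outside $S$ are called *null*. Put $U=Y-XB_0$.

Let $f_L$ be the density of a coordinate of block $b$ given $\tau_b=e^{-L}$, before conditioning on positive definiteness. Write $\mathrm P_L$ and $\mathrm E_L$ for the corresponding probability and expectation. Since $g$ is even, $L$ has density $g$. As a normal scale mixture, $f_L(v)$ is even and nonincreasing in $|v|$.

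**Lemma A.1.**

*(a) For some $\kappa\in(0,2)$ and all real $x,t$, we have $g(x+t)\le Ce^{\kappa|t|}g(x)$. The same holds for $\bar G$.*

*(b) $h(y)\le C_gh(x)$ for $y\ge x\ge0$, and $|(\log h)'|\le Ch$.*

*(c) $g(y+t)\le g(x+t)e^{C_g\{H(x)-H(y)\}}$ for $x\ge y\ge0$ and $t\ge0$. Also $g(x_u+t)\ge e^{-C(1+u+t)}$.*

*(d) For $v>0$ and $x=L+\log v$, we have $cg(x)\le vf_L(v)\le Cg(x_+)$ and*
$$c\bar G(x)\le \mathrm P_L(|\theta_j|>v)\le \mathrm E_L\min(\theta_j^2/v^2,1)\le C\bar G(x).$$

*Proof.* The derivative of $\log g$ is bounded, and its modulus is at most some $\kappa<2$ outside a compact set. This gives (a).

Part (b) follows from $g(y)=\int_y^\infty\rho g$ and $(\log h)'=h-\rho$.

For (c), integrate $\rho(z+t)\le C_gh(z)$ over $[y,x]$. The second claim follows by taking $y=0$ and using (a).

For (d), let $W$ be the logarithm of the modulus of a standard normal variable. Then $2vf_L(v)=\mathrm Eg(x-W)$. Restricting to $|W|\le1$ gives the lower bound. For $x\ge0$, monotonicity and (a) give $g(x-W)\le Ce^{2W_+}g(x)$. For $x<0$, use $g\le g(0)$.

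Integrating these bounds gives $\mathrm P_L(|\theta_j|>v)\asymp\bar G(x)$, the upper bound being trivial for $x<0$. Finally,
$$\mathrm E_L\min(\theta_j^2/v^2,1)=\int_0^\infty2e^{-2t}\,\mathrm P_L(|\theta_j|>ve^{-t})\,dt\le C\bar G(x),$$
because $\kappa<2$. ∎

We will repeatedly use the identity $e^{-u-\Phi(u,t)}=2g(x_u+t_+)$.

## Appendix B: Proof of Theorem 4.1, Parts (1) and (2)

The first lemma adapts an averaging argument from online learning (Kakade and Ng, 2005). Related arguments with sparsity priors appear in Dalalyan and Tsybakov (2012) and Gerchinovitz (2013).

**Lemma B.1.** *Assume $K_{ii}\le A$, and let $\Omega$ have eigenvalues in $[1/(2A),2A]$. Let $\eta=(\Delta,\Gamma)$ be a bounded random perturbation whose law is unchanged by reversing the sign of any one coordinate. Suppose that $\Delta$ and $\Gamma$ are independent and $\|\Gamma\|_F\le1/(4A)$. Then, for $\theta=(B,\Omega)$ and every $Y$,*
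$$\mathrm E\,p_{\theta+\eta}(Y)\ge p_\theta(Y)\exp(-Cn\mathrm E\|\eta\|^2).$$

*Proof.* Every term of the log likelihood ratio that involves $Y$ has mean zero. Hence
$$\mathrm E\log\frac{p_\theta(Y)}{p_{\theta+\eta}(Y)}=\frac n2\mathrm E\log\frac{|\Omega|}{|\Omega+\Gamma|}+\frac n2\sum_{i,k}K_{ii}\omega_{kk}\mathrm E\Delta_{ik}^2.$$
Now use $\log|\Omega+\Gamma|\ge\log|\Omega|+\mathrm{tr}(\Omega^{-1}\Gamma)-C\|\Gamma\|_F^2$ and Jensen's inequality. ∎

**Step 1: reduction to the null coordinates.** Take $a_b=1$ for Part (1) and $a_b=1+u_b$ for Part (2). With a small constant $c_0$, put
$$\delta_b=c_0(a_b/n)^{1/2},\qquad L_b=x_{u_b}-\log\delta_b.$$
Scaling and monotonicity give $f_{L-z}\ge e^{-z}f_L$ for $z\ge0$. So for $L\in[L_b-1/N_b,L_b]$, the product density of block $b$ is at least $e^{-1}$ times its value at $L_b$. By Lemma A.1(a) and (c), this interval has mass at least $e^{-C\Lambda}$. We may therefore fix both global scales, at the cost of a factor $e^{-C\Lambda}$. Dropping the normalization for positive definiteness only decreases $m^n$.

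For a null coordinate, $\mathrm P_{L_b}(|\theta_j|>\delta_b)$ is at most $Ce^{-u_b}$. It is also bounded away from one, since $x_{u_b}\ge0$. Thus all null coordinates lie in their intervals $[-\delta_b,\delta_b]$ with probability at least $e^{-Cd}$. Let $Q=\bigotimes_jQ_j$ be their conditional law. Write $\xi=(\Delta,\Gamma)$ for a draw from $Q$, extended by zero on $S$. By Lemma A.1(d),
$$v_b:=\mathrm E_Q\xi_j^2\le C\delta_b^2e^{-u_b},\tag{B.1}$$
with $C$ independent of $c_0$.

Let $\eta$ have independent coordinates, uniform on $[-c_0n^{-1/2},c_0n^{-1/2}]$ for $j\in S$ and zero elsewhere. For $j\in S_b$,
$$f_{L_b}(\theta_{0j}+\eta_j)\ge f_{L_b}(2e^{t_j}n^{-1/2})\ge c\sqrt n\,e^{-t_j}g\big(x_{u_b}+t_j-\tfrac12\log a_b\big).$$
Since $h$ is bounded, $x_u\ge cu$, so the last argument is at least $-C$. We may therefore replace $t_j-\frac12\log a_b$ by its positive part, at the cost of a constant. The diagonal density is bounded below on $[1/(2A),2A]$.

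Because $s_2+q\le n$, the precision part of $\eta$ has Frobenius norm at most $\sqrt2c_0\le1/(4A)$. Let $\mathcal G=\{\xi:\|\Gamma\|_F\le1/(4A)\}$. Applying Lemma B.1 to $\eta$ at each $\theta_0+\xi$ with $\xi\in\mathcal G$ gives
$$\log\frac{p^n(Y)}{m^n(Y)}\le R(a_1,a_2)+Cr-F(Y),\tag{B.2}$$
where
$$F(Y)=\log\int_{\mathcal G}\ell(\xi)\,Q(d\xi),\qquad \ell(\xi)=\frac{p_{\theta_0+\xi}(Y)}{p_{\theta_0}(Y)}.$$

**Step 2: proof of Part (1).** When $a_b=1$, (B.1) gives $n\mathrm E_Q\|\xi\|^2\le Cd$ and $\mathrm E_Q\|\Gamma\|_F^2\le Cc_0^2$. So $Q(\mathcal G)\ge1/2$ for small $c_0$. Lemma B.1, applied to $Q(\cdot\mid\mathcal G)$, gives $F\ge-Cd$. Part (1) follows.

**Step 3: tilting one coordinate at a time.** Now let $a_b=1+u_b$, which is at most $\Lambda$ under (A2). We bound $F$ by a mean-field argument, using a product measure that depends on the data. Direct expansion gives
$$\log\ell(\xi)=W'\xi-\frac n2\mathrm{tr}\{\Delta'K\Delta(\Omega_0+\Gamma)\}-n\psi(\Gamma)+\mathrm{tr}(\Delta'X'U\Gamma).\tag{B.3}$$
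Here $W$ is the score at $\theta_0$, and $\psi(\Gamma)=\frac12\{\mathrm{tr}(\Sigma_0\Gamma)-\log|I+\Sigma_0\Gamma|\}$.

If only coordinate $j$ is perturbed, by $v$, the likelihood ratio is $\ell_j(v)=\exp\{W_jv-n\psi_j(v)\}$. The function $\psi_j$ satisfies $\psi_j(0)=\psi_j'(0)=0$, and its first four derivatives are uniformly bounded near zero. Since $\mathrm E_0\ell_j(v)=1$,
$$\mathrm E_0\,\ell_j(v)\ell_j(w)=e^{n\phi(v,w)},\qquad\phi(v,w)=\psi_j(v+w)-\psi_j(v)-\psi_j(w).$$
We have $|\phi(v,w)|\le C|vw|$. The average of $\phi(\pm v,\pm w)$ over the four signs is a quarter of an iterated second difference of $\psi_j$, so it is $O(v^2w^2)$. Choose $c_0$ so small that $n|\phi|\le(1+u_b)/2$ on $[-\delta_b,\delta_b]^2$.

Put $z_j=\int\ell_j\,dQ_j$ and $Q_Y=\bigotimes_j(\ell_jQ_j/z_j)$. Write $\mathrm E_Y$ for expectation under $Q_Y$, and let $\bar\xi=\mathrm E_Y\xi$. By symmetry, Jensen's inequality and (B.1), $z_j\ge e^{-Cnv_b}\ge c$ for every $Y$. Also $\mathrm E_0z_j=1$, and
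$$\mathrm E_0(z_j-1)^2=\iint(e^{n\phi}-1)\,dQ_jdQ_j\le C(nv_b)^2e^{u_b/2}\le Ce^{-u_b},$$
$$n\mathrm E_0\bar\xi_j^2\le Cn\iint vw(e^{n\phi}-1)\,dQ_jdQ_j\le C(nv_b)^2e^{u_b/2}\le Ce^{-u_b}.$$

Pinsker's inequality gives $\mathrm E_0|\ell_j(v)-1|\le C\sqrt n|v|$. As $z_j\bar\xi_j=\int v\{\ell_j(v)-1\}\,dQ_j$, we obtain $\mathrm E_0|\bar\xi_j|\le C\sqrt n\,v_b$. From $z_j\ge c$ we also get $\mathrm E_0\mathrm E_Y\xi_j^2\le Cv_b$. Summing over $j$,
$$n\mathrm E_0\|\bar\xi\|^2\le Cd,\qquad \sqrt n\,\mathrm E_0\|\bar\xi\|_1\le Cd\Lambda,\qquad n\mathrm E_0\mathrm E_Y\|\xi\|^2\le Cd\Lambda.\tag{B.4}$$

**Step 4: the normalizing constants.** We claim that
$$\mathrm E_0\Big|\sum_j\log z_j\Big|\le Cd.\tag{B.5}$$
Since $|\log z_j-(z_j-1)|\le C(z_j-1)^2$, it suffices to show that $\mathrm{Var}_0\sum_jz_j\le Cd^2$ within each block.

Define the information matrix $\mathcal I$ by
$$\xi'\mathcal I\xi=\mathrm{tr}(\Delta'K\Delta\Omega_0)+\tfrac12\mathrm{tr}\{(\Sigma_0\Gamma)^2\}.$$
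Its principal submatrices of order at most $k_*$ have bounded operator norm.

For $j\ne k$ in block $b$, (B.3) gives $\mathrm E_0\ell_j(v)\ell_k(w)=e^{n\phi_{jk}(v,w)}$. In block 1, $\phi_{jk}=\mathcal I_{jk}vw$. In block 2, $\phi_{jk}=\psi(ve_j+we_k)-\psi(ve_j)-\psi(we_k)$, where $e_j$ is the symmetric matrix of coordinate $j$. In both cases $|\phi_{jk}|\le(|\mathcal I_{jk}|+C\delta_b)|vw|$, and the average over signs is $O(v^2w^2)$. By (A2), $\delta_b\le1/\Lambda$ and $n\delta_b^3\le1$. Hence
$$\mathrm{Cov}_0(z_j,z_k)\le C(nv_b)^2(\mathcal I_{jk}^2+\Lambda^{-2})\exp(n\delta_b^2|\mathcal I_{jk}|).$$

Pairs with $|\mathcal I_{jk}|\le1/\Lambda$ contribute at most $C(N_bnv_b/\Lambda)^2\le Cd^2$ in total. For small $c_0$, every other pair contributes at most $C\mathcal I_{jk}^2e^{-u_b}$.

Any set of at most $k_*-1$ entries in one row of $\mathcal I$ has a bounded sum of squares. As $k_*/\Lambda^2\to\infty$, fewer than $k_*-1$ entries of a row exceed $1/\Lambda$ in modulus. These pairs therefore contribute at most $CN_be^{-u_b}\le Cd$, as do the variances. This proves (B.5).

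**Step 5: the interaction terms.** Consider the event
$$\mathcal E=\big\{\sqrt n\|\bar\xi\|_1\le d\Lambda^{3/2},\quad n\mathrm E_Y\|\xi\|^2\le d\Lambda^{3/2},\quad\|U\|_{\rm op}^2\le Cn\big\}.$$
By (B.4) and the standard bound on the norm of a Gaussian matrix, $P_{\theta_0}(\mathcal E^c)\le C\Lambda^{-1/2}$.

Fix $Y\in\mathcal E$. Put $T=\sum_j\mathcal I_{jj}\xi_j^2$ and $\mathcal G'=\{n\|\Gamma\|_F^2\le d\Lambda^2\}$. On $\mathcal G'$ we have $\|\Gamma\|_F\le1/\Lambda$, so $\mathcal G'\subset\mathcal G$. Taylor expansion in (B.3) gives, on $\mathcal G'$,
$$\log\frac{\ell(\xi)}{\prod_j\ell_j(\xi_j)}\ge\frac n2\Big(1-\frac C\Lambda\Big)T-\frac n2\Big(1+\frac C\Lambda\Big)\xi'\mathcal I\xi+\mathrm{tr}(\Delta'X'U\Gamma).\tag{B.6}$$

Under $Q_Y$ the coordinates are independent and $n\xi_j^2\le\Lambda$. So $nT$ and $n\|\Gamma\|_F^2$ have variance at most $Cd\Lambda^{5/2}$. Chebyshev's inequality gives $\gamma:=1-Q_Y(\mathcal G')\le C/(d\Lambda^{3/2})$.

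Let $\mathrm E^*$ denote expectation under $Q_Y(\cdot\mid\mathcal G')$. By Cauchy–Schwarz, $|\mathrm E^*f-\mathrm E_Yf|\le2(\gamma\,\mathrm{Var}_Yf)^{1/2}$. Applying this to $T$ and to linear functions yields
$$n\mathrm E^*T\ge n\mathrm E_YT-C\sqrt\Lambda,\qquad n\|\mathrm E^*\xi-\bar\xi\|^2\le C.$$
Since $\mathcal I$ is positive semidefinite,
$$\mathrm E^*\xi'\mathcal I\xi\le(1-\gamma)^{-1}(\mathrm E_YT+\bar\xi'\mathcal I\bar\xi).$$
The matrices $\Delta$ and $\Gamma$ remain independent after conditioning, so
$$|\mathrm E^*\mathrm{tr}(\Delta'X'U\Gamma)|\le\|X\mathrm E_Y\Delta\|_F\,\|U\|_{\rm op}\,\|\mathrm E^*\Gamma\|_F\le Cn(\bar\xi'\mathcal I\bar\xi+\|\mathrm E^*\xi\|^2).$$
Sorting the coordinates of $\bar\xi$ by modulus and splitting them into groups of size $k_*$ gives
$$n\bar\xi'\mathcal I\bar\xi\le Cn(\|\bar\xi\|^2+\|\bar\xi\|_1^2/k_*)\le Cn\|\bar\xi\|^2+Cd.$$

Insert these estimates in (B.6) and apply Jensen's inequality under $\mathrm E^*$. The leading multiples of $\mathrm E_YT$ cancel, leaving
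$$F(Y)\ge\sum_j\log z_j-C\big\{r+n\|\bar\xi\|^2+\Lambda^{-1}n\mathrm E_Y\|\xi\|^2\big\}\qquad(Y\in\mathcal E).$$
By (B.4) and (B.5), $\mathrm E_0(-F1_{\mathcal E})\le Cr$.

On $\mathcal E^c$ we use Part (1) instead of (B.2). Its bound exceeds $R(1+u_1,1+u_2)+Cr$ by at most $Cd\log\Lambda$. The resulting contribution to the expectation is at most $Cd\Lambda^{-1/2}\log\Lambda\le Cd$. Part (2) follows. ∎

## Appendix C: Proof of Theorem 4.1, Part (3)

We construct an event that is likely under $p^n$ and has small mass under $m^n$. Throughout, $n$ is large and $\epsilon=(\Lambda/n)^{1/2}$.

In this appendix the diagonal is attached to block 2. Let $\bar S_1=S_1$, let $\bar S_2$ be $S_2$ together with the diagonal, and put $q_1=0$ and $q_2=q$. Split $R(\Lambda,\Lambda)=R_1+R_2$ accordingly. By Lemma A.1(c) and (A3), there is a constant $C_0$ with $|R_1|+|R_2|\le C_0d\Lambda$. Let $\nu_1$ and $\nu_2$ be the priors of the two blocks before conditioning.

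We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $\zeta$ has independent standard normal entries, or independent fair signs, then for any matrix $M$
$$\mathrm P(|\zeta'M\zeta-\mathrm{tr}M|>x)\le2\exp\{-c\min(x^2/\|M\|_F^2,\ x/\|M\|_{\rm op})\}.$$

**Step 1: the event.** With $\Delta=B-B_0$, define
$$Z=\Big(\frac{X'U}n,\ \frac{U'U}n-\Sigma_0\Big),\qquad\mu(\theta)=\mathrm E_\theta Z=(K\Delta,\ \Delta'K\Delta+\Sigma-\Sigma_0).$$
Both are indexed like $\theta$.

Suppose $\Sigma$ and $\Delta'K\Delta$ have bounded operator norm, and let $w$ be a unit vector with at most $k_*$ nonzero entries. Substitute $U=X\Delta+E$. Then $w'(Z-\mu)$ is the sum of a centred Gaussian variable of variance $O(1/n)$ and a term $\mathrm{tr}\{M(E'E/n-\Sigma)\}$ with $\|M\|_F\le1$. Thus
$$P_\theta\{|w'(Z-\mu)|\ge x\}\le2e^{-cnx^2},\qquad0\le x\le1.\tag{C.1}$$
For arbitrary $\theta$ and a unit vector $v\in\mathbb R^q$, the variable $T_v=\|Uv\|^2/n$ is a scaled noncentral chi-square with $n$ degrees of freedom. Hence
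$$P_\theta(|T_v-\mathrm E_\theta T_v|>x\,\mathrm E_\theta T_v)\le4e^{-cnx^2},\qquad0\le x\le1.\tag{C.2}$$

Let
$$\mathcal A=\big\{\|Z\|_\infty\le C\epsilon,\quad n\|Z_S\|^2\le Cr,\quad\|U'U/n-\Sigma_0\|_{\rm op}\le1/(8A)\big\}.$$
Union bounds over the coordinates, and over nets of sizes $5^d$ and $9^q$, give $P_{\theta_0}(\mathcal A^c)\le1/\Lambda$.

Call $\theta$ *plausible* if $\Omega$ is positive definite and $P_\theta(\mathcal A)\ge e^{-C_0d\Lambda}$. Every plausible $\theta$ satisfies
$$\|\Delta'K\Delta+\Sigma-\Sigma_0\|_{\rm op}\le1/(4A),\tag{C.3}$$
$$\|\mu_J\|^2\le C\epsilon^2(d+|J|)\quad\text{for }|J|\le k_*,\tag{C.4}$$
$$P_\theta(\mathcal A)\le\exp(Cr-cn\|\mu_S\|^2).\tag{C.5}$$

To prove (C.3), take a small constant $x$ in (C.2). As $d\Lambda=o(n)$, for each $v$ some outcome in $\mathcal A$ has $|T_v-\mathrm E_\theta T_v|\le x\,\mathrm E_\theta T_v$. On $\mathcal A$ we have $T_v\le A+1$, so this difference is at most $1/(8A)$. This gives (C.3), which in turn makes (C.1) applicable.

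For (C.4), take $w=\mu_J/\|\mu_J\|$. Some outcome in $\mathcal A$ has $|w'(Z-\mu)|\le C\epsilon\sqrt d$, and all outcomes in $\mathcal A$ have $|w'Z|\le C\epsilon|J|^{1/2}$.

In particular $\|\mu_S\|\le1$. Taking $w=\mu_S/\|\mu_S\|$ and $x=\{\|\mu_S\|-(Cr/n)^{1/2}\}_+$ in (C.1) gives (C.5).

**Step 2: counting sign patterns.** Let $\vartheta$ denote the parameter of one block. Call a set $\mathcal F$ of its values *rigid* if (C.4) holds on $\mathcal F$ within that block, and
$$\|\vartheta-\vartheta'\|\le C\|\mu(\vartheta)_J-\mu(\vartheta')_J\|\tag{C.6}$$
whenever $\vartheta,\vartheta'\in\mathcal F$ agree outside a set $J$ with $|J|\le k_*$. For block 2, $B$ is held fixed in $\mu$.

Let $\mathcal F^\circ$ be the projection of a rigid set onto the null coordinates. Put $\delta=C_1\epsilon$ with $C_1$ large, and $k(L)=N_b\bar G(L+\log\delta)$. We claim that
$$\mathrm P_L(\mathcal F^\circ)\le\exp\big[Cd-c\min\{k(L),k_*\}\big].\tag{C.7}$$

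The argument is of Littlewood–Offord type. Let $\mathcal T$ be the set of null coordinates with $|\vartheta_j|>\delta$, and let $\mathcal T'$ consist of its first $t=\min(|\mathcal T|,k_*-d)$ elements. Condition on all moduli and on the signs outside $\mathcal T'$.

Suppose two sign patterns on $\mathcal T'$ both give points of $\mathcal F^\circ$ and differ in $i$ places. Applying (C.4) and (C.6) with $J=\bar S_b\cup\mathcal T'$ gives $4i\delta^2\le C\epsilon^2(d+t)$. For large $C_1$, this forces $i\le(d+t)/8$.

When $t\ge d$, all such patterns therefore lie in a Hamming ball of radius $t/4$. By Hoeffding's inequality this ball has probability at most $e^{-t/8}$. In every case the conditional probability is at most $e^{(d-t)/8}$. Finally, $|\mathcal T|$ is binomial with mean at least $c\{k(L)-d\}$, by Lemma A.1(d). Averaging gives (C.7).

Choose $C_2$ so that the right side of (C.7) is at most $e^{-C_0d\Lambda}$ when $k(L)>C_2d\Lambda$. Let $k_0=\lceil C_3d\Lambda\rceil$ with $C_3$ large. Let $\xi$ be the restriction of $\vartheta$ to the null coordinates outside $\mathcal T$. Call $\vartheta$ *tame* if
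$$|\mathcal T|+\|\xi\|^2/\delta^2\le k_0,\qquad\text{and, in block 1,}\quad\mathrm{tr}(\xi'K\xi)\le Ck_0\delta^2.$$

Given $L$, the first expression is a sum of independent $[0,1]$ variables, with mean at most $Ck(L)$ by Lemma A.1(d). If $k(L)\le C_2d\Lambda$, Chernoff's bound shows that it exceeds $k_0$ with probability at most $e^{-C_0d\Lambda}$.

Now condition on moduli that satisfy the first inequality. The matrix $\mathrm{diag}(\xi_j^2/\delta^2)$ is a convex combination of coordinate projections of rank at most $k_0\le k_*$. By (A2), the quadratic form $\mathrm{tr}(\xi'K\xi)$ in the signs thus has operator norm at most $A\delta^2$ and trace at most $Ak_0\delta^2$. By Hanson–Wright, the second inequality fails with probability at most $e^{-k_0}$. Altogether,
$$\nu_b\{\vartheta\in\mathcal F:\vartheta\text{ is not tame}\}\le3e^{-C_0d\Lambda}.\tag{C.8}$$

**Step 3: rigidity and localization.** Let $\mathcal F_1$ be the set of $B$ for which some $(B,\Omega)$ is plausible. It is rigid by (C.4) and (A2).

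For a tame $B\in\mathcal F_1$, write $\Delta=\Delta_J+\xi$ with $J=S_1\cup\mathcal T$. Cauchy–Schwarz gives $\|(K\xi)_J\|^2\le A\,\mathrm{tr}(\xi'K\xi)$, and (A2) gives $\|\Delta_J\|\le A\{\|\mu_J\|+\|(K\xi)_J\|\}$. Hence
$$\|\Delta\|^2+\mathrm{tr}(\Delta'K\Delta)\le Cd\Lambda^2/n\le C/\Lambda^2.\tag{C.9}$$

Fix such a $B$, and let $\mathcal F_2(B)$ be the set of $\Omega$ for which $(B,\Omega)$ is plausible. By (C.3) and (C.9), these matrices have eigenvalues in $[1/(2A),2A]$. Any two matrices $\Omega,\tilde\Omega$ with this property satisfy
$$\mathrm{tr}\{(\Omega-\tilde\Omega)(\tilde\Sigma-\Sigma)\}\ge c\|\Omega-\tilde\Omega\|_F^2,\qquad\|\Sigma-\tilde\Sigma\|_F\le C\|\Omega-\tilde\Omega\|_F.$$
The term $\Delta'K\Delta$ cancels in differences of $\mu$, so the first inequality gives (C.6). Thus $\mathcal F_2(B)$ is rigid.

For a tame $\Omega\in\mathcal F_2(B)$, take $\tilde\Omega=\Omega_0$ and $J=\bar S_2\cup\mathcal T$. The two inequalities give
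$$\|\Omega-\Omega_0\|\le C\{\|(\Sigma-\Sigma_0)_J\|+\|\xi\|\}\le C\{\|\mu_J\|+\mathrm{tr}(\Delta'K\Delta)+\|\xi\|\}.$$
In both blocks, therefore, tame points of these sets satisfy
$$\|\vartheta-\vartheta_0\|^2\le Cd\Lambda^2/n.\tag{C.10}$$

**Step 4: integrating over the signals.** For $\mathcal F=\mathcal F_1$ or $\mathcal F_2(B)$, we claim that
$$\int_{\mathcal F}\exp(-cn\|\mu_{\bar S_b}\|^2)\,d\nu_b\le e^{-R_b+Cd}.\tag{C.11}$$
By (C.7) and (C.8), it suffices to bound the integral over tame points, given any $L$ with $k(L)\le C_2d\Lambda$.

Let $\mathcal O=\{j\in S_b:|\vartheta_j|<|\theta_{0j}|/2\}$. By (C.10) and (A3), $|\mathcal O|\le Cd/\Lambda$. Fix one of the at most $2^d$ possible sets $\mathcal O$, put $J=\bar S_b\setminus\mathcal O$, and fix all coordinates outside $J$.

If the resulting slice is nonempty, choose a point $\vartheta^*$ in it that minimizes $\|\mu_J\|^2$ to within $1/n$. By (C.6), $\|\vartheta-\vartheta^*\|^2\le C\{\|\mu(\vartheta)_J\|^2+1/n\}$ on the slice. The Lebesgue integral of the integrand over the slice is thus at most $e^{Cd}n^{-|J|/2}$.

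Put $y=L+\log\delta$ and $w_j=\log(|\theta_{0j}|/\delta)$. Then $w_j=t_j-\frac12\log\Lambda-\log C_1\ge0$. Bound the prior density of $\vartheta_J$ by Lemma A.1(d), noting that the diagonal density is bounded on $[1/(2A),2A]$. The coordinates in $\mathcal O$ integrate to at most one, and the null coordinates are handled by (C.7). The contribution of $\mathcal O$ is at most
$$e^{Cd-ck(L)}\,n^{-q_b/2}\prod_{j\in S_b\setminus\mathcal O}e^{-t_j}g\{(y+w_j)_+\}.\tag{C.12}$$

We compare each $g\{(y+w_j)_+\}$ with $g(x_{u_b}+w_j)$.

- If $y\ge x_{u_b}$, the ratio is at most one.
- If $0\le y<x_{u_b}$, Lemma A.1(c) bounds the ratio by $\{2k(L)/(s_b\vee1)\}^{C_g}$. The product of the ratios, times $e^{-ck(L)}$, is at most $e^{Cd}$.
- If $y<0$, each ratio is at most $e^{C\Lambda}$, while $k(L)\ge N_b/2\ge s_b\Lambda^2/2$. The same bound follows.

Finally, insert the missing factors $e^{-t_j}g(x_{u_b}+w_j)\ge e^{-C\Lambda}$ for $j\in\mathcal O$. This costs $e^{C\Lambda|\mathcal O|}\le e^{Cd}$. By Lemma A.1(a), (C.12) is then at most $e^{-R_b+Cd}$, which proves (C.11).

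**Step 5: conclusion.** The probability of positive definiteness under $\nu_2$ is at least $e^{-Cq}$. To see this, let $u=\log(CN_2)$ with $C$ large. The event $L\ge x_u+\log q$ has probability at least $cq^{-4}$, by Lemma A.1(a). Given this event, all off-diagonal entries are at most $1/q$ in modulus with probability at least $1/2$. All diagonal entries lie in $[1,2]$ with probability at least $e^{-Cq}$, and the matrix is then strictly diagonally dominant.

Implausible parameters, and those with $B\in\mathcal F_1$ not tame, contribute at most $4e^{-C_0d\Lambda}$ to $\int P_\theta(\mathcal A)\,d\nu_1d\nu_2$. For the rest, use (C.5), and apply (C.11) first to $\Omega$ and then to $B$. Dividing by the probability of positive definiteness gives
$$\int_{\mathcal A}m^n\le e^{-R_1-R_2+Cr}.$$
By the data processing inequality,
$$D(p^n\|m^n)\ge-P_{\theta_0}(\mathcal A)\log\int_{\mathcal A}m^n-\log2\ge(1-\Lambda^{-1})(R_1+R_2-Cr)_+-\log2.$$
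Since $|R_1+R_2|\le C_0d\Lambda$, Part (3) follows. ∎

## Appendix D: Proof of Theorem 4.2

**Part (1).** For the upper bound, choose $S_1$ and $S_2$ uniformly among sets of the given sizes. Give the $d$ coordinates in $S$ independent uniform laws on $[-2A,2A]$, set the others to zero, and condition on positive definiteness. Lemma B.1, with the perturbation $\eta$ of Appendix B, bounds the risk of this mixture by
$$\sum_b\log\binom{N_b}{s_b}+\frac d2\log n+Cd\le V+Cd.$$

For the lower bound we use an inequality of Haussler and Opper (1997), whose short proof we include. For a prior $w$ on $\Theta$, put $m_w=\int p_\theta\,dw$ and $\chi=\int\sqrt{p_\theta}\,dw$. Write
$$\frac{m_w}{p_\theta}=\frac{\chi}{\sqrt{p_\theta}}\cdot\frac{m_w}{\chi\sqrt{p_\theta}}.$$
The second factor has mean one under the joint law of $(\theta,Y)$. Applying Jensen's inequality to each factor gives, for every density $m$,
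$$\sup_{\theta\in\Theta}D(p_\theta\|m)\ge\int D(p_\theta\|m_w)\,dw\ge-\log\iint\Big(\int\sqrt{p_\theta p_{\theta'}}\Big)w(d\theta)\,w(d\theta').$$

Define $w$ as follows. The set $S_1$ is uniform, and $S_2$ is uniform among graphs with $s_2$ edges and maximum degree at most four. The selected entries are uniform on $[1/20,1/10]$, and the diagonal entries are uniform on $[1,3/2]$. By Gershgorin's theorem, $w$ is supported on $\Theta$.

If $s_2\ge1$, then $q\to\infty$ by (A2). While fewer than $q$ edges have been placed, more than $q/2$ vertices have degree below four. At least $q^2/16$ choices then remain for the next edge, so there are at least $(q^2/16)^{s_2}/s_2!$ graphs. The total number of supports is at least $e^{s_1u_1+s_2u_2-Cd}$.

The formula for the Hellinger affinity of two Gaussian laws, together with (A2), gives $\int\sqrt{p_\theta p_{\theta'}}\le e^{-cn\|\theta-\theta'\|^2}$ on the support of $w$. Fix $\theta$. If the support of $\theta'$ omits $i$ nonzero coordinates of $\theta$, integration over the values of $\theta'$ gives at most $(C/\sqrt n)^de^{-cni}$. There are at most $e^{C\Lambda i}$ such supports, and $\Lambda=o(n)$. Summing over $i$ bounds the double integral by $e^{-V+Cd}$, which proves Part (1).

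**A formula for the worst-case risk.** Put $\bar t=\frac12\log(n/\Lambda)$. By (A2), $\bar t\ge\frac38\log n$. Apply Theorem 4.1(3) at a point in the support of $w$, where $t_j=\frac12\log n+O(1)$. Apply Theorem 4.1(2) throughout $\Theta$, where $t_j\le\frac12\log n+\log A$. Since $\Phi$ is nondecreasing and Lipschitz in $t$,
$$\sum_bs_b\Phi(u_b,\bar t)-Cr\le D_g-V\le\sum_bs_b\Phi\Big(u_b,\tfrac12\log\frac n{1+u_b}\Big)+Cr.\tag{D.1}$$
Along polynomial sequences the two sides differ by $O(d)$.

For $t\ge0$, let $\iota=H(x_u+t)-u$. The definition of $\Phi$ and Lemma A.1(b) give
$$\Phi(u,t)=\iota-\log h(x_u+t),\qquad c\,t\,h(x_u+t)\le\iota\le C\,t\,h(x_u).\tag{D.2}$$

For the necessity claims we use the test sequence
$$p=n,\qquad X=\sqrt nI_n,\qquad s_1=s_2=q=\lfloor\sqrt n\rfloor.$$
It is polynomial, with $u_1=\log n$. By Lemma A.1(b), $u\mapsto\log h(x_u)$ is Lipschitz. Estimates of $h(x_u)$ at the points $u=\log n$ therefore extend to all large $u$.

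**Part (3).** Monotonicity of $g$ gives $\bar G(x_u)\ge t\,g(x_u+t)$, that is, $\Phi(u,t)\ge\log t$. Now apply (D.1).

**Part (2).** Suppose the two limits hold. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
$$\iota\le\varepsilon t+C_\varepsilon,\qquad-\log h(x_u+t)\le\varepsilon(u+\iota)+C_\varepsilon.$$
Hence $\Phi(u,t)=o(u+t)$ as $t\to\infty$, uniformly in $u$. As $r=o(V)$, (D.1) gives $D_g/V\to1$.

Conversely, suppose $D_g/V\to1$ along the test sequence. Both penalties in (D.1) are positive, so $\Phi(u,\bar t)=o(u)$ at $u=\log n$. The two terms of $\Phi$ in (D.2) are bounded below, so each is $o(u)$. The first gives $h(x_u+\bar t)\to0$, and then $h\to0$ by Lemma A.1(b). The second, with $h(x_u)\ge c\,h(x_u+\bar t)$, gives $\log h(x_u)=o(u)$.

**Part (4).** Suppose $hH\asymp1$ and $t\asymp u\asymp\log n$. By (D.2), $\iota=O(1)$, and so $h(x_u+t)\asymp1/u$. Thus $\Phi(u,t)=\log\log n+O(1)$, and (D.1) gives the expansion.

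Conversely, suppose the expansion holds along the test sequence. Since $\Phi(u_2,\bar t)\ge\log\bar t$, we get $\Phi(u,\bar t)\le\log\bar t+C$ at $u=\log n$. With $v=\bar t\,h(x_u+\bar t)$, (D.2) becomes
$$\iota-\log v\le C,\qquad v\le C\iota.$$
These inequalities force $\iota=O(1)$ and $v\asymp1$. The Lipschitz property now gives $h(x_u)\asymp h(x_{u+\iota})=v/\bar t\asymp1/u$, that is, $hH\asymp1$. Integrating $(H^2)'=2hH$ yields $H(x)\asymp\sqrt x$.

Finally, the prior (1) has $h=1/\{2(1+H)\}$, so it satisfies the conditions of Parts (2) and (4). ∎

## Appendix E: Proofs of Propositions 3.1 and 4.3

*Proof of Proposition 3.1.* The prior density of $B$ is positive and nonincreasing in the modulus of each entry, so it is bounded below on bounded sets. The map $B\mapsto XB$ is onto. Hence the prior density $f$ of $XB$ is at least some $c(Y)>0$ on the unit ball around $Y$. Uniformly over $\Omega\succeq I$,
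$$\int p_{B,\Omega}(Y)\,\nu_1(dB)=\mathrm Ef(Y-E)\ge c(Y)\,\mathrm P(\chi^2_{nq}\le1)>0.$$
The matrices with all $\omega_{kk}\ge2$ and all off-diagonal entries in $[-1/q,1/q]$ satisfy $\Omega\succeq I$, and they have infinite prior mass. ∎

*Proof of Proposition 4.3.* Let $J$ index the submatrix, and put $\hat B=(X_J'X_J)^{-1}X_J'Y$. Under $m^n$, this statistic is the sum of the rows $B_J$ and an independent matrix. Its density is therefore at most $A^{kq}$. Under $p^n$ it is Gaussian with covariance at most $(A^2/n)I$, so its entropy is at most $(kq/2)\log(2\pi eA^2/n)$. The divergence between the two laws of $\hat B$ is thus at least $(kq/2)\log\{n/(2\pi eA^4)\}$. The data processing inequality completes the proof. ∎
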